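# A Short Convergence Proof for Six Reputation-Based Ranking Algorithms on Bipartite Rating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reputation-based ranking algorithm alternates between scoring objects from the ratings of users and scoring users by their agreement with the object scores. Li, Yu, Huang and Cheng introduced six such algorithms, and their main theorem states that each converges exponentially fast to a unique fixed point. We give one short, self-contained proof for all six. It holds for ratings in $[0,1]$ and every decay constant $\lambda\in(0,1)$. Convergence and uniqueness are obtained over all real reputation vectors for the three L1 algorithms. For the three L2 algorithms they are obtained over reputations in $[0,1]$, and some such restriction is necessary. When the initial reputations lie in $[1-\lambda,1]$, as in the original paper, the ranking error after $k$ rounds is at most $\lambda^k$. The proof consists of one pass through the update formula and one extremal choice. Both devices are classical, and no fixed point theorem is invoked.

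## 1 Introduction

Rating sites must combine the opinions of users who are not equally reliable. A common remedy is to weight each rating by its author's reputation, and to lower the reputation of users who disagree with the resulting scores. Scores and reputations then depend on each other and are computed by iteration. One needs to know that the iteration settles quickly, on an answer that does not depend on where it started.

Li, Yu, Huang and Cheng [7] proposed six algorithms with this guarantee: L1-AVG, L2-AVG, L1-MAX, L2-MAX, L1-MIN and L2-MIN. Their analysis treats the L1 algorithms in turn, in nine lemmas and three theorems, and leaves the L2 algorithms to analogy. Later work [8, 10, 11] states the argument abstractly but keeps its course. It bounds the distance between consecutive iterates, sums these bounds to obtain a limit, and then starts again to obtain the rate.

We shorten the proof in two ways. First, we follow a perturbation through one round, using a property shared by the average, the maximum and the minimum. This treats the six algorithms together. Second, we find the fixed point before running the iteration: it is the reputation vector that one round moves least. Convergence, uniqueness and the rate then follow from a single inequality. We recover Theorems 4.1–4.3 and the rate bounds (Lemmas 4.3, 4.6 and 4.9) of [7], together with their L2 counterparts for reputations in $[0,1]$.

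Section 2 reviews earlier work. Section 3 defines the algorithms and compares the proofs. Section 4 contains the whole proof. Section 5 tests the hypotheses on examples, and Section 6 concludes.

## 2 Related Work

**Convergence of reputation-based ranking:** Before [7], de Kerchove and Van Dooren [5] gave a convergent reputation scheme based on optimization, and Mishra and Bhattacharya [9] studied a related iteration on trust networks. The authors of [7] adapted their own argument to trust networks in [8]. There they assume that the bias function contracts in the maximum norm, and verify this for four functions in four theorems.

The closest work, and the shortest earlier treatment we know, is that of Saúde, Ramos, Caleiro and Kar [11, Section 2]; see also [10, Section 4.1]. They consider any pair of Lipschitz updates whose constants have product less than one, and observe that this subsumes the convergence proofs of [7]. The view of a round as a contraction is thus already in [8, 11], and we keep it.

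**Contractions and order-preserving maps:** An order-preserving map that commutes with adding constants cannot increase distances in the maximum norm. This observation underlies Blackwell's conditions in dynamic programming [1] and was studied by Crandall and Tartar [4]. Minimizing the distance between a point and its image is the textbook proof of Edelstein's theorem for compact spaces [6]; see [3]. Boyd and Wong [2] use the same distance to prove Banach's theorem. We claim neither device as new, and we prove the instances that we need.

## 3 Reputation-Based Ranking

We use the notation of [7]. A rating network is a finite bipartite graph $G=(U,O,R)$ of users, objects and ratings. User $u_i$ rates the objects in $O_i$, and object $o_j$ is rated by the users in $I_j$. These sets are nonempty, as the formulas below require. The rating of $o_j$ by $u_i$ is $R_{ij}\in[0,1]$, and $\lambda\in(0,1)$ is the decay constant. We write $\|x\|=\max_l|x_l|$.

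From an initial reputation vector $c^0$, each algorithm computes ranking vectors $r^k$ and reputation vectors $c^k$ by

$$
\begin{cases}
r_j^{k+1}=\operatorname*{AVG}\limits_{u_i\in I_j}\ R_{ij}\,c_i^k,\\[4pt]
c_i^{k+1}=1-\lambda\operatorname*{AGG}\limits_{o_j\in O_i}\ d\big(R_{ij}-r_j^{k+1}\big).
\end{cases}\tag{3.1}
$$

The aggregator AGG is the arithmetic mean AVG, the maximum MAX, or the minimum MIN. The distance is $d(x)=|x|$ for the L1 algorithms and $d(x)=x^2/2$ for the L2 algorithms.

We abbreviate one round as $r^{k+1}=F(c^k)$ and $c^{k+1}=T(c^k)$. A *fixed point* is a pair $(r,c)$ with $r=F(c)$ and $c=T(c)$. Let $Q=[0,1]^{U}$. For an L2 algorithm, a reputation vector is *admissible* if it lies in $Q$. For an L1 algorithm, every real vector is admissible.

**3.1 The Existing Proofs.** Table 1 lists the steps of the earlier arguments. The abstract version [11] avoids repeating them for each algorithm, but it takes the Lipschitz constants as a hypothesis. A complete proof for (3.1) along that route must still supply them.

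Table 1: Steps of the proofs.

| | Li et al. [7] | Saúde et al. [11] | This paper |
|---|---|---|---|
| Effect of one round | Separate for each aggregator; L2 omitted | Assumed in the general result | One pass for all six algorithms |
| Existence | Induction on consecutive iterates, telescoping, geometric series, Cauchy criterion | The same four steps | Choice of a minimizer |
| Rate | A further induction | A further induction | Inequality (4.2) |
| Uniqueness | A separate computation | Stated without a separate argument | Inequality (4.2) |

**3.2 Our Approach.** The earlier proofs need a series because they must show that the iterates converge before they have a limit to compare them with. However, the algorithms map the closed and bounded cube $Q$ into itself, so a fixed point can be picked out directly. The estimate that gives the rate then proves convergence and uniqueness as well.

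## 4 Analysis of the Algorithms

Fix any one of the six algorithms. The only theorem we use without proof is that a continuous real function on the cube $Q$ attains its minimum.

**Convergence of the algorithms:** We begin with a single round.

LEMMA 4.1. *We have $T(Q)\subseteq[1-\lambda,1]^U\subseteq Q$. For admissible $c$ and $c'$,*

$$\|F(c)-F(c')\|\le\|c-c'\|\quad\text{and}\quad\|T(c)-T(c')\|\le\lambda\|c-c'\|.$$

*Proof.* A round computes, in order,

$$
c_i\ \longrightarrow\ R_{ij}c_i\ \xrightarrow{\ \mathrm{AVG}\ }\ r_j\ \longrightarrow\ d(R_{ij}-r_j)\ \xrightarrow{\ \mathrm{AGG}\ }\ a_i\ \longrightarrow\ 1-\lambda a_i. \tag{4.1}
$$

If $c\in Q$, each of these quantities in turn lies in $[0,1]$, which gives the first claim.

Now replace $c$ by $c'$, and let $\delta=\|c-c'\|$. At each of the first four arrows, if the inputs change by at most $\delta$, then so do the outputs:

- At the first arrow, this holds because $0\le R_{ij}\le1$.
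- At the second and fourth, let $A$ be AVG, MAX or MIN. If $y_l-\delta\le x_l\le y_l+\delta$ for all $l$, then $A(y)-\delta\le A(x)\le A(y)+\delta$, because $A$ is monotone and commutes with adding a constant.
- At the third, $|d(x)-d(y)|\le|x-y|$. For L1 this is the triangle inequality. For L2 the arguments lie in $[-1,1]$, and $d(x)-d(y)=\frac{x+y}{2}(x-y)$.

The last arrow multiplies the size of the change by $\lambda$. ☐

THEOREM 4.1. *The algorithm has exactly one fixed point $(r^*,c^*)$ with $c^*$ admissible. It converges to this point from every admissible $c^0$, and for all $k\ge0$,*

$$
\|r^{k+1}-r^*\|\ \le\ \|c^k-c^*\|\ \le\ \lambda^k\|c^0-c^*\|. \tag{4.2}
$$

*Proof.* By Lemma 4.1, $T$ is continuous on $Q$. Hence $\|T(c)-c\|$ attains its minimum $m$ over $Q$ at some $c^*$. The point $T(c^*)$ also lies in $Q$, so

$$m\ \le\ \|T(T(c^*))-T(c^*)\|\ \le\ \lambda\|T(c^*)-c^*\|\ =\ \lambda m.$$

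Thus $m=0$ and $T(c^*)=c^*$. Put $r^*=F(c^*)$.

All iterates are admissible, so applying Lemma 4.1 to $c^k$ and $c^*$ in each round gives (4.2), and hence convergence. A run started at any admissible fixed point is constant and converges to $(r^*,c^*)$, which gives uniqueness. ☐

**The rate of convergence:** Two initializations occur in [7]. The numerical example starts from the plain averages, which corresponds to $c^0=(1,\dots,1)$. The proofs obtain $c^0$ from a ranking vector $r^0$ with scores in $[0,1]$, by the second line of (3.1). In both cases $c^0\in[1-\lambda,1]^U$, and (4.2) yields the bound stated there.

COROLLARY 4.1. *If $c^0\in[1-\lambda,1]^U$, then $\|r^k-r^*\|\le\lambda^k$ for all $k\ge1$.*

*Proof.* Both $c^0$ and $c^*=T(c^*)$ lie in $[1-\lambda,1]^U$, so $\|c^0-c^*\|\le\lambda$ in (4.2). ☐

**Complexity of the algorithms:** A round visits each rating twice. Under the hypothesis of Corollary 4.1, ranking error at most $\varepsilon\in(0,1)$ is therefore reached in time $O(|R|\lceil\log_\lambda\varepsilon\rceil)$ and space $O(|R|+|U|+|O|)$, as in [7].

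## 5 Examples

The following examples are not part of the proof. They show that the bound can be attained and that the hypotheses cannot simply be dropped. Take one user who gives one object the rating $1$. The three aggregators coincide, $(1,1)$ is a fixed point, and (3.1) reads

$$r^{k+1}=c^k,\qquad 1-c^{k+1}=\lambda\,d(1-c^k).$$

**Tightness of the rate:** For L1 with $c^0=1-\lambda$, we get $1-r^k=\lambda^k$ for all $k\ge1$. Corollary 4.1 then holds with equality.

**Effect of the initial vector:** With $c^0=0$ we get $|r^1-r^*|=1>\lambda$. So Corollary 4.1 needs a hypothesis on $c^0$, although (4.2) still applies.

**Range of the reputations:** For L2, there is a second real fixed point $r=c=1-2/\lambda$, which is negative. Uniqueness for the L2 algorithms therefore does not extend to all real vectors.

**Effect of the decay constant:** For L1 with $\lambda=1$, every pair $r=c\in[0,1]$ is a fixed point, so uniqueness fails.

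## 6 Conclusion

For $\lambda\in(0,1)$ and admissible reputations, the convergence theorem of Li, Yu, Huang and Cheng rests on two facts. No operation in a round enlarges a perturbation, and the last one shrinks it by the factor $\lambda$. Consequently, the point of the unit cube that a round moves least does not move at all. Comparing a run with this point gives convergence, uniqueness and the exponential rate for all six algorithms.
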